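# Sharp Thresholds for Spiked Single-Index Models and the Law of the Spike

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spike in the input covariance can make a single-index model easier to learn, but the known upper and lower bounds on the gain differ by a power of the dimension $d$. We ask whether the spiked model has an exact computational threshold, and whether the covariance determines it. We show that there is a threshold $n^\star$ with an explicit leading constant. From $(1+\epsilon)n^\star$ samples, a linear-time algorithm recovers the hidden direction. From $(1-\epsilon)n^\star$ samples, polynomial estimators of degree up to a power of $d$ have vanishing correlation with it, and we compute this correlation to leading order. The threshold is not determined by the covariance: it depends on the law of the one input coordinate along the spike. A light-tailed law affects the constant, while a heavy-tailed law changes the exponent of $d$ and keeps it bounded in the generative exponent. In particular, a heavy-tailed spike can save a power of $d$ even when it is no better aligned with the target than a random vector.

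## 1. Introduction

Efficiently learning a single-index model of generative exponent $k\ge3$ from isotropic Gaussian inputs is believed to take about $d^{k/2}$ samples [9]. Waber, Mousavi-Hosseini and Erdogdu [24] studied how much a covariance spike lowers this cost. We keep their covariance and let the coordinate along the spike have any fixed law $\nu$ of mean zero and variance one:

$$y\sim \mathsf P(\cdot\mid w),\qquad w=\frac{\langle u^\star,\mathbf x\rangle}{\|\Sigma^{1/2}u^\star\|},\qquad \mathbf x=\Sigma^{1/2}(b\,\theta+z),\qquad b\sim\nu,\quad z\sim\mathcal N(0,I_d-\theta\theta^\top). \tag{1.1}$$

Here $b$ and $z$ are independent, and $u^\star,\theta$ are unit vectors. The channel $\mathsf P$ is fixed and arbitrary, for instance $y=f^\star(w)+\text{noise}$. The covariance of $\mathbf x$ is

$$\Sigma=\frac{I_d+\kappa\theta\theta^\top}{1+\kappa},\qquad \kappa\asymp d^{r_2},\quad \langle u^\star,\theta\rangle\asymp d^{-r_1},\quad r_2\ge0,\quad r:=r_1-r_2/2\in(0,1/2]. \tag{1.2}$$

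After whitening, the target has alignment $m\asymp d^{-r}$ with the spike.

The model of [24] is the case $\nu=\mathcal N(0,1)$. For $r<1/4$, that paper gives an algorithm using $\tilde O(d^{1+2r(k-2)})$ samples and a statistical query lower bound of $d^{2rk}$. For $r\ge1/4$, its lower bound is the isotropic one. Since $\nu$ governs one coordinate out of $d$, and that coordinate carries a vanishing share of the index $w$, one might expect $\nu$ to be irrelevant. We locate the threshold exactly and find otherwise.

### 1.1. Contributions

Let $\lambda$ be the leading generative coefficient of the channel, defined in Section 3.2.

- **A sharp threshold.** In the Gaussian model with $r<1/4$, the threshold is
$$n^\star=\frac{(k-2)^{k-2}}{k\,(k-1)^{k-1}}\cdot\frac{d}{\lambda^2\,m^{2(k-2)}}.$$
Low-degree estimators fail below it and an $O(nd)$-time algorithm succeeds above it. In the low-degree framework, this reduces the gap of $d^{1-4r}$ in [24] to a factor $1+o(1)$.

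- **Dependence on the law of the spike.** We find the threshold, with its constant, for light-tailed and for power-law $\nu$. If $\nu$ has tail index $a\in(2,2k-2)$, the spike lowers the exponent for all $r<(k-1)/(2a)$, and then
$$n^\star\asymp d^{\,1+ra(k-2)/(k-1)}.$$
For example, take $k=10$ and the alignment of a random vector, $r=1/2$. A Gaussian spike leaves the low-degree barrier at $d^{5-o(1)}$. A Student $t_3$ spike with the same covariance lowers it to order $d^{7/3}$.

- **An estimation lower bound for arbitrary channels.** Proposition 12 is a non-asymptotic bound on low-degree estimation in any Gaussian single-index model. It needs no smoothness or label noise, and the channel may vary with $d$.

## 2. Related work

The information exponent governs online SGD [4]. The generative exponent and the isotropic rate $d^{k/2}$ are due to [9], whose lower bounds go through testing. The spiked model was studied in [20, 24]. Exact algorithmic constants are known in the proportional regime $n\asymp d$, where $k\le2$ [2, 17].

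Several works change the input law. A random shift of the inputs reduces the information exponent to one [8], and our heavy-tail result can be read as saying that rare large values of $b$ supply such shifts. Correlated latent variables are studied in [3], and spherically symmetric inputs in [14]. Treating known coordinates as part of the label is an idea we take from [10].

Low-degree estimation bounds originate with Schramm and Wein [22], who used cumulants. We use the dual certificate method of Sohn and Wein [23]. The closest result in form is that of Fu and Sohn [12]. For sparse tensor PCA and planted dense subhypergraphs, they prove sharp thresholds and attain them in polynomial time by color coding [1, 13]. For the spiked Wigner model, low-degree estimators match approximate message passing (AMP) [11, 16, 19]. Our fixed-point equation is a small-overlap form of AMP state evolution, and a similar tangency condition appears for tensor PCA with side information in [18].

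In those models the noise has independent entries given the signal. In a single-index model, given the labels, the Gaussian noise lives in a hyperplane that depends on the signal. We handle this with rotation invariance, which was used for other low-degree problems in [7, 15]. To our knowledge, the certificate below and the thresholds it yields are new.

## 3. Preliminaries

As in [24], the learner knows $\Sigma$. We also take $m>0$ and the channel to be known.

### 3.1. Reformulation with an augmented label

Let $N=d-1$ and identify $\theta^\perp$ with $\mathbb R^N$. Write
$$u:=\frac{\Sigma^{1/2}u^\star}{\|\Sigma^{1/2}u^\star\|}=m\theta+\bar m v,\qquad \bar m=\sqrt{1-m^2},\quad v\in\mathbb S^{N-1}.$$

**Lemma 1.** *We have $m\asymp d^{-r}$. Observing $(\mathbf x,y)$ is equivalent to observing $z\sim\mathcal N(0,I_N)$ and the augmented label $\eta=(b,y)$. This label depends on $z$ only through $\omega=\langle v,z\rangle$, and the law of $(\omega,\eta)$ does not depend on $v$.*

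**Proof.** Direct computation gives $m=\sqrt{1+\kappa}\,\langle u^\star,\theta\rangle/\sqrt{1+\kappa\langle u^\star,\theta\rangle^2}$. The rest follows from $\Sigma^{-1/2}\mathbf x=b\theta+z$ and $w=mb+\bar m\omega$. □

**Definition 2 (Low-degree correlation).** An estimator $f\in L^2$ with values in $\mathbb R^N$ has *degree $(D,\Delta)$* if its coordinates are polynomials in $z_1,\dots,z_n$ of total degree at most $D$ and of degree at most $\Delta$ in each $z_i$. The coefficients may be arbitrary measurable functions of $\eta_1,\dots,\eta_n$. With $v$ uniform on the sphere, set
$$\mathrm{Corr}^2_{D,\Delta}=\sup_f\frac{(\mathbb E\langle f,v\rangle)^2}{\mathbb E\|f\|^2}.$$

The smallest mean squared error in this class is $1-\mathrm{Corr}^2_{D,\Delta}$. For $\Delta=D$, the class contains every polynomial of degree $D$ in the raw inputs, combined with any processing of the labels. A separate degree per sample is also used in [6].

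### 3.2. Scale and profile

Let $\mathrm{He}_j$ be the monic Hermite polynomials and $h_j=\mathrm{He}_j/\sqrt{j!}$. For $W\sim\mathcal N(0,1)$ and $Y\sim\mathsf P(\cdot\mid W)$, put $\zeta_l(Y)=\mathbb E[h_l(W)\mid Y]$. The generative exponent [9] is $k=\min\{l\ge1:\zeta_l\ne0\}$, and $\lambda^2=\mathbb E\zeta_k^2$. We assume $3\le k<\infty$.

The corresponding quantities for the augmented label are
$$\mu_j(\eta)=\mathbb E[\mathrm{He}_j(\omega)\mid\eta],\qquad \Lambda_j=\mathbb E[\mu_j^2]/j!.$$

**Definition 3.** Let $q\asymp d^{-\rho}$ with $\rho>0$. The model has *scale* $q$ if $\Lambda_j/q^{k-j}\to c_j\in[0,\infty)$ for $1\le j\le k$, with $c_k>0$. Its *profile* and *threshold* are
$$\phi(x)=\sum_{j=1}^k jc_jx^{j-1},\qquad \beta^\star=\sup_{x>0}\frac{x}{\phi(x)},\qquad n^\star=\beta^\star\,d\,q^{2-k}.$$
For $0<\beta<\beta^\star$, let $x_\beta$ be the smallest nonnegative solution of $x=\beta\phi(x)$.

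**Proposition 4 (Profiles).**

(L) *If $\mathbb E|b|^{2k-2}<\infty$, the model has scale $q=m^2$ and*
$$\phi(x)=k\lambda^2\sum_{i=0}^{k-1}\binom{k-1}{i}M_i\,x^{k-1-i},\qquad M_i=\mathbb E\,h_i(b)^2.$$

(H) *Suppose $t^a\,\mathbb P(\pm b>t)\to p_\pm$ as $t\to\infty$, where $2<a<2k-2$ and $0<p_++p_-<\infty$. Then the model has scale $q=m^{a/(k-1)}$ and*
$$\phi(x)=J+k\lambda^2x^{k-1},\qquad J=a\int_0^\infty\frac{p_+I(t)+p_-I(-t)}{t^{a+1}}\,dt\in(0,\infty).$$
*Here $I(t)=\mathbb E\big[\mathbb E[W\mid Y_t]^2\big]$, with $Y_t\sim\mathsf P(\cdot\mid t+W)$, is the Fisher information of the label about a shift $t$.*

## 4. Main Results: Sharp Bounds for Learning the Spiked Model

In Theorems 5 and 6, the model has scale $q\asymp d^{-\rho}$ with $0<\rho<1/2$, and
$$n=(\beta+o(1))\,d\,q^{2-k}\qquad\text{for a fixed }\beta>0.$$

### 4.1. Lower bounds

**Theorem 5 (Low-degree lower bound).** *If $\beta<\beta^\star$, $D=o(dq^2)$ and $\Delta=o(1/(q\log d))$, then*
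$$\mathrm{Corr}^2_{D,\Delta}\le(x_\beta+o(1))\,q.$$

**Remark.** The theorem covers all estimators of degree $d^\delta$ with $\delta<\min\{\rho,1-2\rho\}$. Under the restriction on $\Delta$, it reaches total degree $o(d^{1-2\rho})$. It is unconditional for this class. As usual, it is evidence, and not a proof, that all efficient algorithms fail.

### 4.2. Upper bounds

**Theorem 6 (Matching upper bound).** *Assume $\phi(0)>0$.*

1. *If $\beta<\beta^\star$, $D\to\infty$ and $\Delta\ge k$, then $\mathrm{Corr}^2_{D,\Delta}\ge(x_\beta-o(1))\,q$.*
2. *If $\beta>\beta^\star$ and $\delta>0$, a randomized algorithm outputs a unit vector $\hat v$ such that, for every $v$ and all large $d$, $\langle\hat v,v\rangle\ge1-\delta$ with probability at least $1-\delta$. It uses $O(nd)$ arithmetic operations and $O(n)$ evaluations of $\mu_1,\dots,\mu_k$.*

The condition $\phi(0)>0$ always holds in case (H). In case (L), it fails only if $\nu$ is supported on the $k-1$ zeros of $h_{k-1}$.

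### 4.3. Consequences

**Corollary 7 (Explicit thresholds).** *In each case below, for every fixed $\epsilon\in(0,1)$, the estimators of Theorem 5 have vanishing correlation at $n=(1-\epsilon)n^\star$, and the algorithm of Theorem 6 succeeds at $n=(1+\epsilon)n^\star$.*

| Law of $b$ | Range | $n^\star$ |
|---|---|---|
| Gaussian | $r<\frac14$ | $\dfrac{(k-2)^{k-2}}{k(k-1)^{k-1}\lambda^2}\; d\,m^{-2(k-2)}$ |
| $1<\mathbb Eb^4<\infty$, with $k=3$ | $r<\frac14$ | $\dfrac{d\,m^{-2}}{6\lambda^2\big(1+\sqrt{(\mathbb Eb^4-1)/2}\big)}$ |
| Tail index $a$, as in (H) | $r<\frac{k-1}{2a}$ | $\dfrac{k-2}{k-1}\Big(k(k-2)\lambda^2J^{k-2}\Big)^{-\frac1{k-1}}\, d\,m^{-\frac{a(k-2)}{k-1}}$ |

**Proof.** The three profiles are $k\lambda^2(1+x)^{k-1}$, $3\lambda^2(x^2+2x+M_2)$ with $M_2=(\mathbb Eb^4-1)/2$, and $J+k\lambda^2x^{k-1}$. The ratio $x/\phi(x)$ is largest at $x=1/(k-2)$, at $x=\sqrt{M_2}$, and at $x^{k-1}=J/(k(k-2)\lambda^2)$, respectively. □

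**Corollary 8 (When the spike does not help).** *Suppose the scale has $\rho\ge1/2$. For every $\epsilon\in(0,1/2)$ there is $\delta>0$ such that $\mathrm{Corr}_{d^\delta,d^\delta}\to0$ whenever $n\le d^{k/2-\epsilon}$.*

**Proof.** Let $\rho'=1/2-\epsilon/(k-2)$. The model also has scale $d^{-\rho'}$, with $c_j=0$ for $j<k$ and hence $\beta^\star=\infty$. Apply Theorem 5 with $\beta=1$, and note that the correlation is nondecreasing in $n$. □

So the boundary $r=1/4$ found in [24] belongs to light tails. With tail index $a<2k-2$, it moves to $(k-1)/(2a)$.

**Remark.** [Size of the jump] In the Gaussian model below the threshold, the best squared correlation with $u$ is $(1+x_\beta+o(1))m^2$, and $1+x_\beta<\frac{k-1}{k-2}$. The whole data set therefore improves on the spike alone by a factor less than $\frac{k-1}{k-2}$. Just above the threshold, the overlap can be brought arbitrarily close to one.

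**Remark.** [Testing and estimation] In the Gaussian model, $\zeta_k(y)h_k(b)$ has mean $\lambda^2m^k$ and bounded variance. Thus $O(m^{-2k})$ samples suffice to detect that the labels depend on the inputs. Low-degree estimation takes a factor of order $dm^4$ more. This confirms, in the low-degree framework, the hypothesis in [24] that their gap separates testing from estimation.

## 5. Conclusion

The results have two consequences for learning from structured data.

1. *A useful spike produces a sharp transition.* Its location is the point at which the scalar equation $x=\beta\phi(x)$ loses its solutions.
2. *The covariance does not determine the difficulty.* With $\Sigma$, the target and the channel fixed, the law of one coordinate can change both the constant and the exponent.

**Future directions.** We have not treated unknown channels, the upper bound when $\phi(0)=0$, or the critical scale $\rho=1/2$ beyond its exponent. We expect that degree much larger than $dq^2$ suffices to beat $n^\star$, but we do not prove this.

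---

**Notations.** We write $(p)_e=p(p-1)\cdots(p-e+1)$, and $\|\cdot\|_s$ for the $L^s$ norm. Implicit constants do not depend on $d$.

## Appendix A. Proof of the Computational Lower Bound

Put $p=N-1$ and assume $1\le D<p$. We generate the inputs as
$$z_i=O(\omega_i,g_i),\qquad v=Oe_1.$$
Here $O$ is a Haar orthogonal matrix, $g_i\sim\mathcal N(0,I_p)$, and $O$, the $g_i$ and the pairs $(\omega_i,\eta_i)$ are all independent.

We construct a short random vector $\tilde v$ such that $\mathbb E\langle f,\tilde v\rangle=\mathbb E\langle f,v\rangle$ for every $f$ of degree $(D,\Delta)$. By Cauchy–Schwarz, $\mathrm{Corr}^2_{D,\Delta}\le\mathbb E\|\tilde v\|^2$.

### A.1. The certificate

Let $\Gamma$ be a multigraph on $\{0,\dots,n\}$ with multiplicities $\Gamma_{ii'}$ and $|\Gamma|$ edges. Loops count twice in degrees, and isolated vertices are ignored when we speak of connectedness. For a symmetric matrix $C$, set
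$$C^\Gamma=\prod_{i\le i'}C_{ii'}^{\Gamma_{ii'}},\qquad \operatorname{sym}\Gamma=2^{\sum_i\Gamma_{ii}}\prod_{i\le i'}\Gamma_{ii'}!\,.$$
Call $\Gamma$ *rooted* if $\deg0=1$. Call it *admissible* if, in addition, $\sum_{i\ge1}\deg i\le D$ and $\deg i\le\Delta$ for all $i\ge1$.

For a polynomial $G$ in vectors $t_0,\dots,t_n\in\mathbb R^N$, let $\mathcal WG(C)=\mathbb E\,G(t)$, where the $N$ columns $(t_{0l},\dots,t_{nl})$ are i.i.d. $\mathcal N(0,C)$. Let $X=(\langle t_i,t_{i'}\rangle)_{i,i'}$ be the Gram matrix. The pairing $[F,G]=F(\partial)G(0)$ is a positive definite inner product on polynomials. Wick's formula gives

$$\mathcal WG(C)=\exp\Big(\tfrac12\sum_{i,i'}C_{ii'}\langle\partial_i,\partial_{i'}\rangle\Big)G\Big|_{t=0}=\sum_\Gamma\frac{C^\Gamma}{\operatorname{sym}\Gamma}\,[X^\Gamma,G]. \tag{A.1}$$

The part of $G$ of multidegree $(j_0,\dots,j_n)$ contributes only to graphs with that degree sequence. Hence $\mathcal W$ extends to formal power series.

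**Lemma 9.** *If $G$ is a polynomial with $\mathcal WG=0$, then $\bar G(t):=\mathbb E_O\,G(O^\top t_0,\dots,O^\top t_n)$ is identically zero.*

**Proof.** Rotation invariance gives $\mathcal W\bar G=\mathcal WG=0$. By (A.1), $\bar G$ is orthogonal to every $X^\Gamma$. The first fundamental theorem for the orthogonal group [25] states that an invariant polynomial in several vectors is a polynomial in their inner products. So $\bar G$ lies in the span of the $X^\Gamma$, and therefore vanishes. □

Now condition on the labels. For a label $\eta$, define
$$\psi_\eta(s)=\mathbb E[e^{s\omega-s^2/2}\mid\eta]=\sum_{j\ge0}\mu_j(\eta)\frac{s^j}{j!}=\exp\Big(\sum_{j\ge1}\chi_j(\eta)\frac{s^j}{j!}\Big),$$
where the last equality defines the $\chi_j$. With $\pi$ ranging over the partitions of $\{1,\dots,j\}$, we have
$$\mu_j=\sum_\pi\prod_{B\in\pi}\chi_{|B|},\qquad\text{and we set}\qquad A_j=\sum_\pi\prod_{B\in\pi}|\chi_{|B|}|.$$
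Let $\Psi(s)=\prod_{i\ge1}\psi_{\eta_i}(s_i)$. For $s\sim\mathcal N(0,C)$, define the formal series $Z(C)=\mathbb E\,\Psi(s)$ and $Z_0(C)=\mathbb E\,s_0\Psi(s)$. The next lemma is the usual linked-cluster expansion.

**Lemma 10.** *We have $Z_0=Z\cdot\sum_{\Gamma\text{ rooted}}K_\Gamma\,C^\Gamma/\operatorname{sym}\Gamma$, where $K_\Gamma=0$ unless $\Gamma$ is connected, and $|K_\Gamma|\le\prod_{i\ge1}A_{\deg i}(\eta_i)$ with $A_0=1$.*

**Proof.** Let $\mu(\Gamma)=\prod_{i\ge1}\mu_{\deg i}(\eta_i)$. By Wick's formula, $Z$ is the sum of $\mu(\Gamma)C^\Gamma/\operatorname{sym}\Gamma$ over graphs with $\deg0=0$, and $Z_0$ is the same sum over rooted graphs.

Regard the half-edges of $\Gamma$ as distinguishable. A *splitting* partitions the half-edges at each $i\ge1$ and turns each block into its own vertex. A block $B$ at $i$ has weight $\chi_{|B|}(\eta_i)$, and weights multiply. The splittings of $\Gamma$ have total weight $\mu(\Gamma)$. Let $K_\Gamma$ be the total weight of those whose resulting graph is connected. It has both stated properties.

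Grouping splittings by the edge set of the component of $0$ gives, for rooted $\Gamma$,
$$\mu(\Gamma)=\sum_{\Gamma'\le\Gamma,\ \Gamma'\text{ rooted}}\frac{\operatorname{sym}\Gamma}{\operatorname{sym}\Gamma'\,\operatorname{sym}(\Gamma-\Gamma')}\,K_{\Gamma'}\,\mu(\Gamma-\Gamma'),$$
because the fraction equals $\prod_{i\le i'}\binom{\Gamma_{ii'}}{\Gamma'_{ii'}}$. This is the claimed identity. □

**Lemma 11 (Certificate).** *Conditionally on the labels, there is a random vector $\tilde v$ with $\mathbb E\langle f,\tilde v\rangle=\mathbb E\langle f,v\rangle$ for every $f$ of degree $(D,\Delta)$, and*
$$\mathbb E\|\tilde v\|^2=\sum_{\Gamma\text{ admissible}}\frac{K_\Gamma^2}{\operatorname{sym}\Gamma\cdot(p)_{|\Gamma|}}.$$

**Proof.** *Construction.* Write $t_i=(s_i,\tau_i)\in\mathbb R\times\mathbb R^p$. An admissible $\Gamma$ has at most $D$ edges. Define
$$H_\Gamma(\tau)=\frac1{(p)_{|\Gamma|}}\sum_{l}\ \prod_{e=\{i,i'\}}\tau_{i,l(e)}\,\tau_{i',l(e)},\qquad H=\sum_{\Gamma\text{ admissible}}\frac{K_\Gamma}{\operatorname{sym}\Gamma}H_\Gamma,$$
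where $l$ ranges over injections of the edges of $\Gamma$ into $[p]$. Distinct columns are independent, so $\mathcal WH_\Gamma=C^\Gamma$.

The polynomial $H$ is linear in $\tau_0$. In each of its monomials, replace every power $\tau_{il}^\alpha$ with $i\ge1$ by $\mathrm{He}_\alpha(g_{il})$. Write the result as $\langle\tau_0,h(g)\rangle$, and set $\tilde v=O(0,h(g))$.

*Norm.* Orthogonality of Hermite polynomials gives $\mathbb E\|h\|^2=[H,H]$. A monomial of $H_\Gamma$ determines $\Gamma$, since each column it uses displays one edge. So the $H_\Gamma$ are orthogonal.

Put $\Gamma!=\prod\Gamma_{ii'}!$. Then $H_\Gamma$ has $(p)_{|\Gamma|}/\Gamma!$ distinct monomials. Each has coefficient $\Gamma!/(p)_{|\Gamma|}$ and squared norm $2^{\sum_i\Gamma_{ii}}$. Hence $[H_\Gamma,H_\Gamma]=\operatorname{sym}\Gamma/(p)_{|\Gamma|}$, which gives the stated norm.

*Validity.* Let $\mathcal E(t)=\prod_{i\ge1}e^{\langle t_i,z_i\rangle-\|t_i\|^2/2}$. Its coefficients of admissible multidegree are Hermite polynomials that span all polynomials of degree $(D,\Delta)$. Since $\mathbb E[\mathrm{He}_\alpha(g)e^{\tau g-\tau^2/2}]=\tau^\alpha$,
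$$\mathbb E\big[\langle t_0,\tilde v-v\rangle\,\mathcal E(t)\mid O\big]=G(O^\top t_0,\dots,O^\top t_n),\qquad G:=(H(\tau)-s_0)\Psi(s).$$
Under the Gaussian law defining $\mathcal W$, the column $s$ is independent of $\tau$. Therefore
$$\mathcal WG=(\mathcal WH)\,Z-Z_0.$$
A rooted subgraph of an admissible graph is admissible. So Lemma 10 shows that $\mathcal WG$ has no admissible terms. By Lemma 9, each part of $G$ of admissible multidegree has Haar average zero. Thus $\tilde v-v$ is orthogonal to every estimator of degree $(D,\Delta)$. □

### A.2. Summing over connected graphs

**Proposition 12.** *Let $(\omega,\eta)$ have any joint law with $\omega\sim\mathcal N(0,1)$, and let $\mathcal G$ be a measurable set of labels. Put $B_j=\mathbb E[A_j(\eta)^2\mathbf 1_{\mathcal G}(\eta)]$ and $\sigma=\sqrt{D/(p-D)}$. If $Q\ge0$ satisfies*
$$\frac n{p-D}\sum_{j=1}^{\Delta}B_j\,\frac{(Q+\sigma)^{j-1}}{(j-1)!}\le Q, \tag{A.2}$$
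*then $\mathrm{Corr}^2_{D,\Delta}\le Q+n\,\mathbb P(\eta\notin\mathcal G)$.*

**Proof.** Use Lemma 11 when all labels lie in $\mathcal G$, and take $\tilde v=v$ otherwise. Redefine $B_0=1$ and $B_j=0$ for $j>\Delta$. By Lemma 10 and independence of the labels, it suffices to show
$$\sum_{\Gamma\text{ admissible, connected}}\frac{\prod_{i\ge1}B_{\deg i}}{\operatorname{sym}\Gamma\cdot(p-D)^{|\Gamma|}}\le Q. \tag{A.3}$$

Write $\Gamma=T+\Gamma'$, where $T$ is a spanning tree. Then $\Gamma'$ lives on $V(T)\setminus\{0\}$, and $\operatorname{sym}\Gamma\ge\operatorname{sym}\Gamma'$. Suppose $\Gamma'$ has degrees $e_i$, with $\sum_ie_i=2g\le D$. Exactly $\prod_i e_i!/\operatorname{sym}\Gamma'$ pairings of the half-edges produce $\Gamma'$, as in the configuration model [5]. Summing over all $\Gamma'$ with these degrees,
$$\sum_{\Gamma'}\frac{(p-D)^{-g}}{\operatorname{sym}\Gamma'}=\frac{(2g-1)!!}{(p-D)^g\prod_ie_i!}\le\prod_i\frac{\sigma^{e_i}}{e_i!}.$$
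The left side of (A.3) is therefore at most
$$\sum_{T\text{ rooted tree}}\ \prod_{i\in V(T)\setminus\{0\}}\frac{\tilde B_{\deg_Ti}}{p-D},\qquad \tilde B_l=\sum_{e\ge0}B_{l+e}\frac{\sigma^e}{e!}.$$

Let $Q_h$ be this sum over trees of height at most $h$, so that $Q_0=0$. Choose the neighbor of $0$ and then its unordered set of $l$ subtrees. Dropping the requirement that vertices be distinct gives
$$Q_{h+1}\le\frac n{p-D}\sum_{l\ge0}\tilde B_{l+1}\frac{Q_h^l}{l!}=\frac n{p-D}\sum_{j\ge1}B_j\frac{(Q_h+\sigma)^{j-1}}{(j-1)!}.$$
By (A.2) and induction, $Q_h\le Q$ for every $h$. □

### A.3. Proof of Theorem 5

Let $\mathcal G=\{\eta:\mathbb E[e^{\omega^2/4}\mid\eta]\le d^k\}$. Since $n\le d^{k/2}$, Markov's inequality gives $n\,\mathbb P(\eta\notin\mathcal G)\le\sqrt2\,d^{-k/2}=o(q)$.

*A bound for every degree.* Fix $\eta\in\mathcal G$ and put $L=50k\log d$. Jensen's inequality gives $\mathbb E[e^{\omega^2/L}\mid\eta]\le e^{0.08}$. For complex $s$ with $|s|\le L^{-1/2}$ we have $|s\omega|\le\omega^2/L+1/4$, so
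$$|\psi_\eta(s)-1|\le e^{0.33+1/(2L)}-1<\tfrac12.$$
Thus $|\log\psi_\eta|\le1$ on this disc, and Cauchy's estimate gives $|\chi_j|\le j!\,L^{j/2}$. Evaluating $\sum_jA_js^j/j!=\exp(\sum_j|\chi_j|s^j/j!)$ at $s=1/(2\sqrt L)$ yields
$$|\mu_j|\le A_j\le e\cdot j!\,(4L)^{j/2}. \tag{A.4}$$

*Degrees $j\le k$.* Each $\chi_l$ equals $\mu_l$ plus a polynomial in $\mu_1,\dots,\mu_{l-1}$ without constant term. By (A.4), on $\mathcal G$,
$$A_j\le|\mu_j|+L^{O(1)}\sum_{1\le l<j}|\mu_l|.$$
The second term has $L^2$ norm at most $L^{O(1)}q^{(k-j+1)/2}$. Hence $B_j\le j!\,(c_j+o(1))\,q^{k-j}$.

*Conclusion.* Take $Q=xq$, where $x>0$ is fixed and $\beta\phi(x)<x$. The assumption on $D$ gives $\sigma=o(q)$ and $p-D\sim d$. So the terms $j\le k$ on the left of (A.2) total at most $(\beta\phi(x)+o(1))q$.

By (A.4), the terms $j>k$ total
$$O(q^{2-k})\sum_{k<j\le\Delta}j\cdot j!\,(4L)^j(2xq)^{j-1}=O(L^{k+1}q^2)=o(q),$$
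because consecutive summands have ratio $O(\Delta Lq)=o(1)$. Thus (A.2) holds for large $d$, and $\mathrm{Corr}^2_{D,\Delta}\le(x+o(1))q$.

Since $\beta<\beta^\star$, some $x'>0$ has $\beta\phi(x')<x'$. By convexity, so does every $x\in(x_\beta,x']$. Let $x\downarrow x_\beta$. □

## Appendix B. Proof of Proposition 4

For $t\in\mathbb R$ and $0\le m\le1/10$, define
$$\Lambda_j(t,m)=\mathbb E\big[\mathbb E[h_j(\omega)\mid y]^2\big],\qquad y\sim\mathsf P(\cdot\mid t+\bar m\omega).$$
Then $0\le\Lambda_j(t,m)\le1$ and $I(t)=\Lambda_1(t,0)$. Since $b$ is independent of $\omega$, we have $\Lambda_j=\mathbb E\,\Lambda_j(mb,m)$.

Put $\varepsilon=|t|+m$ and
$$e_i=\mathbb E\,h_i(t+\bar m\omega)=\mathbb E\,(t+\sqrt{-1}\,mW)^i/\sqrt{i!}.$$
For $m>0$ this equals $m^ih_i(t/m)$. Since $\mathbb E|W|^i\le\sqrt{i!}$, we have $|e_i|\le2\varepsilon^i$.

**Lemma 13.** *For $1\le j\le k$, the function $\Lambda_j(t,m)$ is continuous. For $\varepsilon\le1/10$,*
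$$\Lambda_j(t,m)=\binom kj\lambda^2e_{k-j}^2+O(\varepsilon^{2(k-j)+1}).$$
*In particular, $\Lambda_j(t,m)=O(\min\{1,\varepsilon\}^{2(k-j)})$ for all $t$ and $m$.*

**Proof.** Let $\ell_0$ be the density of $\mathcal N(t,\bar m^2)$ with respect to $\mathcal N(0,1)$. Put $\ell_j(w)=\ell_0(w)h_j((w-t)/\bar m)$ and $L_j=\mathbb E[\ell_j(W)\mid Y]$. Bayes' rule gives
$$\Lambda_j(t,m)=\mathbb E[L_j^2/L_0].$$

By Jensen's inequality, $\|1/L_0\|_8\le\|1/\ell_0\|_8$. This is locally bounded in $(t,m)$, because the coefficient of $w^2$ in $\log\ell_0^{-8}$ is $4m^2/\bar m^2<1/2$. Each $\ell_j$, and hence each $L_j$, is continuous in $(t,m)$ as an element of $L^4$. By Hölder's inequality, $1/L_0$ is continuous in $L^2$, and $\Lambda_j(t,m)$ is continuous.

Gaussian integration by parts shows that the $l$-th Hermite coefficient of $\ell_j$ is $\bar m^j\binom lj^{1/2}e_{l-j}$ for $l\ge j$, and zero otherwise. Hence
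$$L_j=\bar m^j\sum_{l\ge j}\binom lj^{1/2}e_{l-j}\,\zeta_l.$$
Hypercontractivity [21] gives $\|\zeta_l\|_4\le\|h_l\|_4\le3^{l/2}$. So for $\varepsilon\le1/10$ the series converges geometrically in $L^4$. Since $\zeta_0=1$ and $\zeta_1=\dots=\zeta_{k-1}=0$, we get, in $L^4$,
$$L_j=\binom kj^{1/2}e_{k-j}\,\zeta_k+O(\varepsilon^{k-j+1}),\qquad L_0=1+O(\varepsilon).$$
Thus $\|1/L_0-1\|_2=O(\varepsilon)$, and $\Lambda_j(t,m)=\mathbb EL_j^2+O(\varepsilon\|L_j\|_4^2)$. This is the stated expansion. □

**Case (L).** By Lemma 13, $m^{-2(k-j)}\Lambda_j(mb,m)$ tends to $\binom kj\lambda^2h_{k-j}(b)^2$ and is $O((1+|b|)^{2(k-j)})$. Dominated convergence gives $c_j=\binom kj\lambda^2M_{k-j}$. The formula for $\phi$ follows from $j\binom kj=k\binom{k-1}{k-j}$.

**Case (H).** Bounded convergence gives $c_k=\lambda^2$.

For $1<j<k$, choose $a'$ strictly between $a(k-j)/(k-1)$ and $\min\{a,2(k-j)\}$. Lemma 13 gives $\Lambda_j=O(m^{a'}\mathbb E(1+|b|)^{a'})=o(q^{k-j})$. So $c_j=0$.

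For $j=1$ we have $q^{k-1}=m^a$. Fix $t_0>0$. On $\{|t|>t_0\}$, the finite measures $m^{-a}\mathbb P(mb\in dt)$ converge weakly to $a\,p_{\operatorname{sign}t}|t|^{-a-1}dt$. The functions $\Lambda_1(\cdot,m)$ are bounded by one and converge to $I$ locally uniformly. The remaining region contributes to $m^{-a}\Lambda_1$ at most
$$O(m^{2k-2-a})\,\mathbb E\big[(1+|b|)^{2k-2}\mathbf 1\{|b|\le t_0/m\}\big]=O(t_0^{2k-2-a}).$$
Letting $m\to0$ and then $t_0\to0$ gives $c_1=J$. Finally, $I\le1$, and $I(t)\asymp t^{2k-2}$ near zero by Lemma 13. Hence $0<J<\infty$. □

## Appendix C. Proofs of Upper Bounds

Throughout this appendix, $v$ is fixed.

### C.1. Tree estimators

Let $\mathrm{He}_j(z)$ be the symmetric Hermite tensor, defined by $\sum_j\mathrm{He}_j(z)[t^{\otimes j}]/j!=e^{\langle t,z\rangle-\|t\|^2/2}$. Each sample gives tensors $S_j=\mu_j(\eta)\,\mathrm{He}_j(z)$ for $1\le j\le k$.

We have $\mathbb E[\mathrm{He}_l(z)\mid\omega,\eta]=\mathrm{He}_l(\omega)v^{\otimes l}$. Together with the Hermite product formula, this gives

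$$\mathbb ES_j=j!\,\Lambda_j\,v^{\otimes j},\qquad \mathbb E[S_j\otimes S_{j'}]=\sum_M\mathbb E\big[\mu_j\mu_{j'}\mathrm{He}_{j+j'-2|M|}(\omega)\big]\,\delta_M. \tag{C.1}$$

Here $M$ ranges over partial matchings between the legs of the two tensors. The tensor $\delta_M$ places an identity matrix on each matched pair and $v$ on each unmatched leg.

By Jensen's inequality, each fixed moment of $\mu_j$ is bounded. Splitting the expectation at $|\omega|=\log d$ therefore bounds the coefficient of $\delta_M$ by $d^{o(1)}q^{k-(j+j')/2}$ in absolute value. For a perfect matching, the coefficient is exactly $j!\,\Lambda_j$.

Let $T$ be a rooted ordered tree with $|T|$ nodes, each having at most $k-1$ children. Join its top node to an extra vertex $o$ by an edge, called the *stem*. Let $j_\alpha$ be the resulting degree of node $\alpha$, so that $\sum_\alpha(2-j_\alpha)=1$.

For an injection $\iota$ of the nodes into $[n]$, place at $\alpha$ the tensor $S_{j_\alpha}$ of sample $\iota(\alpha)$. Contracting along all edges except the stem gives a vector $F_{T,\iota}\in\mathbb R^N$. Define
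$$f_T=\frac{\sum_\iota F_{T,\iota}}{N^{|T|}\prod_\alpha(j_\alpha-1)!},\qquad f^{(h)}=\sum_{T\text{ with at most }h\text{ levels}}f_T.$$
Let $x^{(0)}=0$ and $x^{(h+1)}=\beta\phi(x^{(h)})$.

**Lemma 14.** *For fixed $h$,*
$$\mathbb E\langle f^{(h)},v\rangle=(x^{(h)}+o(1))q,\qquad \mathbb E\|f^{(h)}\|^2=(x^{(h)}+o(1))q,\qquad \operatorname{Var}\langle f^{(h)},v\rangle=o(q^2).$$

**Proof.** *Mean.* By (C.1),
$$\mathbb E\langle f_T,v\rangle=\frac{(n)_{|T|}}{N^{|T|}}\prod_\alpha j_\alpha\Lambda_{j_\alpha}=q\Big(\prod_\alpha\beta j_\alpha c_{j_\alpha}+o(1)\Big). \tag{C.2}$$
Decomposing at the top node shows that these products sum to $x^{(h)}$.

*Second moment.* Expand $\mathbb E\langle f_T,f_{T'}\rangle$ by (C.1). A *pattern* records which nodes of $T$ and $T'$ receive the same sample, together with a matching $M$ at each such pair. Call these nodes *shared*, and let $s$ be the number of pairs. There are $O(1)$ patterns, and each arises from $(n)_{|T|+|T'|-s}$ pairs of injections.

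The contraction in a pattern splits into paths ending in $v$, each of value $1$, and $\ell$ closed loops, each of value $N$. Using $n\asymp Nq^{2-k}$, the pattern contributes at most
$$d^{o(1)}N^{\ell-s}q^{\gamma(T)+\gamma(T')},\qquad \gamma(T)=\sum_{\alpha\text{ unshared}}(2-j_\alpha)+\frac12\sum_{\alpha\text{ shared}}(2-j_\alpha),$$
in absolute value.

For the purpose of classifying edges, count $o$ as shared. In $T$, let

- $U$ be the number of edges with a shared parent and an unshared child;
- $V$ be the number with an unshared parent and a shared child;
- $e=s-V$ be the number with both ends shared.

Then $1+\sum_{\alpha\text{ shared}}j_\alpha=2e+U+V$, so $\gamma(T)=(1+U-V)/2$. Using primes for $T'$, the bound becomes

$$d^{o(1)}\,q\cdot N^{\ell-(e+e')/2}\,(Nq)^{-(V+V')/2}\,q^{(U+U')/2}. \tag{C.3}$$

A loop alternates between edges of $T$ and of $T'$, and uses only edges with both ends shared. So $\ell\le(e+e')/2$. If $T$ has an unshared node, then $U\ge1$.

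Both $Nq$ and $1/q$ grow polynomially in $d$. Hence (C.3) is $o(q)$ unless every node is shared and every edge lies in a loop of length two. The surviving patterns are exactly the isomorphisms of unordered rooted trees $T\to T'$, with their induced perfect matchings. Each contributes
$$\frac{(n)_{|T|}}{N^{|T|}}\prod_\alpha\frac{j_\alpha!\,\Lambda_{j_\alpha}}{(j_\alpha-1)!^2}.$$
For a given $T$ there are $\prod_\alpha(j_\alpha-1)!$ choices of $T'$ together with an isomorphism, one for each way of reordering children. Their total is (C.2). This proves the second claim.

*Variance.* Expand $\mathbb E[\langle f_T,v\rangle\langle f_{T'},v\rangle]$ in the same way. The pattern $s=0$ gives $1+o(1)$ times the product of the means.

Let $s\ge1$. The stems now end in $v$ and lie in no loop. So in (C.3), the tree $T$ accounts for a factor $q^{1/2}(Nq)^{-V/2}q^{U/2}$, with an extra $N^{-1/2}$ if its top node is shared. If its top node is not shared, then $U,V\ge1$. In both cases its factor is at most $(q/N)^{1/2}$, and the same holds for $T'$. The pattern therefore contributes at most $d^{o(1)}q/N=o(q^2)$. □

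**Proof of Theorem 6(1).** The estimator $f^{(h)}$ has degree $(O_h(1),k)$. Lemma 14 gives $\mathrm{Corr}^2_{D,\Delta}\ge(x^{(h)}-o(1))q$, and $x^{(h)}\uparrow x_\beta$. □

We next compute a substitute for $f^{(h)}$ in linear time by color coding.

**Lemma 15.** *For fixed $h\ge1$, a randomized algorithm computes in $O(nd)$ operations a vector $\tilde f$ such that $\langle\tilde f,v\rangle/q\to x^{(h)}$ in probability and, for large $d$, $\mathbb E\|\tilde f\|^2\le2x^{(h)}q$.*

**Proof.** For each $T$, color every sample independently by a uniformly random node of $T$. In the sum defining $f_T$, keep only those $\iota$ for which $\iota(\alpha)$ has color $\alpha$ for every $\alpha$. Multiply by $|T|^{|T|}$ and call the result $\tilde f_T$. Its conditional mean given the data is $f_T$.

A map that respects colors is automatically injective. So $\tilde f_T$ can be computed from the leaves upward, with one sum over a color class at each node. Contracting $\mathrm{He}_j(z)$ with $j-1$ vectors needs only $O(1)$ inner products and vector additions. The total cost is $O(nd)$.

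In the second moments of $\tilde f_T$, each pattern from Lemma 14 is multiplied by a factor in $[0,|T|^{|T|}]$, which equals $1$ when $s=0$. Hence $\mathbb E\|\tilde f_T\|^2=O(q)$ and $\operatorname{Var}\langle\tilde f_T,v\rangle=o(q^2)$.

Let $\tilde f$ be the average of $\sum_T\tilde f_T$ over $R$ independent colorings. Then $\mathbb E\|\tilde f\|^2=\mathbb E\|f^{(h)}\|^2+O(q/R)$. Since $x^{(h)}>0$, a large constant $R$ suffices. □

### C.2. Tensor power iteration

We finish with the power iteration of [9]. Geometrically shrinking batches avoid a logarithmic loss.

**Lemma 16.** *There is a constant $C_0$ with the following property. Let $\hat v$ be a unit vector with $\langle\hat v,v\rangle\ge\sqrt\gamma$, where $\gamma\ge1/N$. Let $\hat v_+$ be the normalized average of $S_k[\hat v^{\otimes(k-1)},\cdot]$ over $n'$ fresh samples. If $R:=n'\delta'\gamma^{k-2}/N\ge C_0$, then with probability at least $1-\delta'$,*
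$$\langle\hat v_+,v\rangle\ge\big(1+C_0/(R\gamma)\big)^{-1/2}.$$

**Proof.** The average has mean $Av$, where $A\ge k!\,\Lambda_k\gamma^{(k-1)/2}$ and $\Lambda_k$ is bounded below. By Cauchy–Schwarz and bounded fourth moments, its variance in any unit direction is $O(1/n')$.

By Markov's inequality, the following two bounds hold with probability at least $1-\delta'$. The squared error along $v$ is $O(A^2/(RN\gamma))$, which is at most $A^2/4$ if $C_0$ is large. The squared error orthogonal to $v$ is $O(A^2/(R\gamma))$. The claim follows. □

**Proof of Theorem 6(2).** Assume $\delta<1$, and choose $\epsilon>0$ with $\beta'=(1-\epsilon)\beta>\beta^\star$. Apply Lemma 15 to the first $(1-\epsilon)n$ samples. The increasing map $\beta'\phi$ is positive at zero and has no nonnegative fixed point, so $x^{(h)}\to\infty$.

For large $d$, with probability at least $1-\delta/3$, we have $\langle\tilde f,v\rangle\ge x^{(h)}q/2$ and $\|\tilde f\|^2\le8x^{(h)}q/\delta$. The normalized vector then has overlap at least $\sqrt{Kq}$ with $v$, where $K=\delta x^{(h)}/32$. The choice of $h$ makes $K\ge1$ as large a constant as we wish.

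Let $\gamma_l=8^lKq$. For $l=0,1,\dots$, as long as $\gamma_l<1/2$, apply Lemma 16 with
$$\gamma=\gamma_l,\qquad n'=\lfloor\epsilon2^{-l-2}n\rfloor,\qquad \delta'=\delta2^{-l}/6.$$
The rounding is harmless because $2^l\le q^{-1/3}$. For a constant $c>0$ independent of $K$ and $l$,
$$R\ge c\,\epsilon\delta\,4^{-l}(8^lK)^{k-2}\ge c\,\epsilon\delta K.$$
Choose $K$ so that this is at least $16C_0$. The new overlap is then positive, and its square is at least $(1+1/(16\gamma_l))^{-1}\ge\min\{1/2,\gamma_{l+1}\}$.

These steps reach squared overlap $1/2$. Together they use at most $\epsilon n/2$ samples and fail with probability at most $\delta/3$.

Apply Lemma 16 once more to the remaining samples, with $\gamma=1/2$ and $\delta'=\delta/3$. Now $R\to\infty$, because $n/d\to\infty$. So the final overlap is $1-o(1)$. Each fresh sample is used once, at cost $O(d)$, and the total cost is $O(nd)$. □
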